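# How Many Positive Agents Can One Pinned Node Lead? A Double-Logarithmic Law for Linear Protocols of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much linear dynamic protocols can achieve in the pinning consensus of positive multi-agent systems. The agents are identical and linear, with an irreducible Metzler state matrix and a single non-negative input that enters at least two states. Links have unit weight. All agents run the same linear time-invariant controller, started at rest and driven only by their relative measurements. The controller may have any order and may be tuned to the graph, and only the agents' states have to stay non-negative. With one pinned node among $N$ on a connected undirected graph, or on a strongly connected balanced digraph of bounded degree, no such protocol improves the open-loop exponential rate by more than $O(\log\log N/N)$. A bound with explicit constants is given for every digraph whose smallest pinning eigenvalue is at most $1/8$. When the state matrix has positive off-diagonal entries, the order $\log\log N/N$ is attained on expanders by a distributed-delay controller built from the Dickman and Buchstab functions. For such agents with a small growth rate $\alpha$, the largest network in these classes that one pinned node can lead has size $\Theta(\alpha^{-1}\log\log\alpha^{-1})$, against $\Theta(\alpha^{-1})$ for static gains.

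*Keywords:* Directed topology; dynamic protocol; fundamental limitation; Landau's theorem; pinning control; positive multi-agent systems.

## 1. Introduction

Pinning control steers a multi-agent system (MAS) by showing the reference trajectory to a few agents only. For stabilizable linear agents without state constraints, a single pinned root suffices in a network of any size, because a large coupling gain compensates for weak connectivity [1].

Positive MASs, whose states describe quantities such as masses or concentrations, cannot use large gains freely. Static protocols for them are analyzed in [2, 3], where positivity bounds the gain in terms of the largest degree. Observer-based protocols on directed graphs are designed in [4], and necessary and sufficient conditions for particular protocol structures appear in [5, 6]. These works fix the controller structure and require a Metzler closed loop. A different architecture, in which agents exchange estimates of the leader's state, is treated in [7].

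Zaman, Birk and Atta [8] combine positivity, observers and pinning, and emphasize that only one node is pinned. Their examples have four and nine agents. This suggests a question: how many positive agents can one pinned node lead, if the observer is replaced by the best possible linear controller?

Known scaling limits do not answer it. Fixed gains fail in growing networks of high-order integrators [9]. Grounding a node destroys the good scaling of expanders [10] and can destroy consensusability in discrete time [11]. Dynamic feedback on lattices is studied in [12], and acceleration by memory in [13]. None of these works imposes positivity. In our problem the controller may be redesigned for each graph, and no bound on its gain or order is assumed. On a known graph this is a constrained simultaneous stabilization problem. We use the interpretation of such problems through analytic functions that omit values, which comes from [14]; see also [15].

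The paper makes three contributions, all for the agents and protocols specified in Section 2. First, non-negativity of the trajectories alone is shown to limit the rate of every protocol, with an explicit bound on every digraph whose smallest pinning eigenvalue is at most $1/8$. Second, on undirected graphs and on digraphs of bounded degree, this bound is sharpened to the smallest pinning eigenvalue times a double logarithm. Third, for state matrices with positive off-diagonal entries, a protocol that attains the double logarithm is constructed. Thus memory can beat the best static design by an unbounded factor, whose order we determine. To our knowledge, neither the limitation nor the improvement was known.

Section 2 formulates the problem and proves the results. Section 3 evaluates the bounds on the agent matrices of [8], and Section 4 concludes.

*Notations and preliminaries*: Inequalities between vectors or matrices are entrywise. A matrix is Metzler if its off-diagonal entries are non-negative, and its Perron eigenvalue is its rightmost one. The symbols $e_j$, $\mathbf 1$ and $\delta_t$ denote a unit vector, the all-ones vector and the unit mass at $t$. A hat denotes the Laplace transform, and $*$ denotes convolution. The digraph has no loops and has weights $a_{ij}\in\{0,1\}$, where $a_{ij}=1$ if agent $i$ listens to agent $j$. It is balanced if each node has equal in-degree and out-degree. Its Laplacian is $L$. We put $d_i=1$ for pinned nodes, $d_i=0$ otherwise, and
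$$M=L+\operatorname{diag}\{d_i\},\qquad \Delta=\max_i M_{ii}\le N .$$
Every node is assumed reachable from a pinned node. Then $M$ is a nonsingular M-matrix with spectrum in $|z|\le2\Delta$. Its eigenvalue $\lambda_1$ of least modulus is real and positive, and we call it the smallest pinning eigenvalue. For real $y>-\lambda_1$, the matrix $(yI+M)^{-1}$ is non-negative and nonincreasing in $y$. Since $M\mathbf 1=d$,
$$0\le (M^{-1})_{ij}\le1\quad\text{whenever } j \text{ is pinned}.\tag{1}$$

## 2. Problem description and main results

Consider $N$ followers and a leader with states in $\mathbb R^m$,
$$\dot x_i=Ax_i+bu_i\quad(i=1,\dots,N),\qquad \dot x_0=Ax_0 .\tag{2}$$
Throughout, $A$ is irreducible and Metzler, and the vector $b\ge0$ has at least two positive entries. Let $\alpha$ be the Perron eigenvalue of $A$, and let $w$ be the positive vector with $w^TA=\alpha w^T$ and $w^Tb=1$. Define
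$$\beta=\max_{k\ne n,\ b_k>0}\frac{A_{kn}}{b_kw_n}>0,\qquad \underline\beta=\min_{k\ne n,\ b_k>0}\frac{A_{kn}}{b_kw_n}.$$

A *protocol* is a control law
$$u_i(t)=\int_{[0,t]}\mathcal K(d\tau)\,z_i(t-\tau),\qquad z_i=\sum_{j=1}^Na_{ij}(x_j-x_i)+d_i(x_0-x_i).\tag{3}$$
Here $\mathcal K$ is a row of real measures whose Laplace transform $K(s)$ converges absolutely in some right half-plane. It is the same for all agents and may depend on the graph. This class includes delays and all finite-order controllers started at rest, stable or not. In particular, it includes controllers based on any linear time-invariant observer driven by $u_i$ and a relative output $Cz_i$. A *static* protocol is $u_i=K_0z_i$.

**Definition 1.** A protocol has *margin* $\varepsilon>0$ if, for all non-negative initial states of the leader and the followers,
$$x_i(t)\ge0\quad(t\ge0),\qquad \|x_i(t)-x_0(t)\|=O\big(e^{(\alpha-\varepsilon)t}\big).$$
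It achieves *non-negative consensus* if the same holds with the second condition replaced by $x_i-x_0\to0$.

For $\alpha>0$, non-negative consensus implies margin $\alpha$, and any margin above $\alpha$ implies non-negative consensus. Multiplying all signals by $e^{-\alpha t}$ replaces $A$ by $A-\alpha I$ and $\mathcal K(d\tau)$ by $e^{-\alpha\tau}\mathcal K(d\tau)$, without changing margins. **In proofs about margins we therefore take $\alpha=0$.**

Two classical results will be used.

**Lemma 1 (Landau's theorem in sharp form [16, 17]).** If $f$ is holomorphic in the unit disc and omits $0$ and $1$, then
$$|f'(0)|\le2|f(0)|\big(\big|\log|f(0)|\big|+4.38\big).$$

**Lemma 2 ([18], Chapters III.5 and III.6).** Dickman's function is defined by $\rho=1$ on $[0,1]$ and $u\rho(u)=\int_{u-1}^u\rho$ for $u\ge1$. Buchstab's function is the continuous function on $[1,\infty)$ with $\omega(u)=1/u$ on $[1,2]$ and $(u\omega(u))'=\omega(u-1)$ for $u>2$, extended by zero to $u<1$. The function $\rho$ is positive and nonincreasing, and $\rho(u)\le1/\lfloor u\rfloor!$. Moreover, $|\omega'|\le\rho$ almost everywhere on $(1,\infty)$, and
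$$s\hat\rho(s)\big(1+\hat\omega(s)\big)=1\qquad(\operatorname{Re}s>0).$$

### *2.1. Rate limits for protocols of arbitrary order*

The first lemma of this subsection encodes a protocol in one meromorphic function.

**Lemma 3.** Let a protocol have margin $\varepsilon$. Put $\phi_{ij}(t)=w^Tx_i(t)$ for the solution with $x_j(0)=b$ and all other initial states zero. Then $\phi\ge0$, and
$$\hat\phi_{jj}(s)\ge\frac1{s+\beta}\qquad(s\ge0).\tag{4}$$
Moreover, there is a meromorphic function $y$ on $\mathbb H=\{\operatorname{Re}s>-\varepsilon\}$, real on the real axis, such that
$$s\hat\phi(s)=y(s)\big(y(s)I+M\big)^{-1}.\tag{5}$$
It omits $-\lambda$ for every eigenvalue $\lambda$ of $M$, and it satisfies $y(0)=0$ and $y'(0)\ge1/\beta$.

**Proof of Lemma 3.** By Definition 1, $\phi\ge0$ and $\hat\phi$ is holomorphic on $\mathbb H$.

Start from $x_j(0)=e_l$ with all other states zero, and choose $k\ne l$ with $b_k>0$. The function $\xi=w^Tx_j$ satisfies $\dot\xi=u_j$. Since $A_{kk}\le0$ and $x_j\ge0$, we have $(Ax_j)_k\le\beta b_k\xi$. Hence
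$$0\le (x_j(t))_k\le b_k\Big(\beta\int_0^t\xi+\xi(t)-w_l\Big).$$
Divide by $b_k$, multiply by $b_l$ and sum over $l$. This gives $\phi_{jj}(t)+\beta\int_0^t\phi_{jj}\ge1$, and Laplace transformation gives (4).

For large $\operatorname{Re}s$, equations (2) and (3) give $s\hat\phi=(I+\ell M)^{-1}$, where $\ell(s)=K(s)(sI-A)^{-1}b$. Since $\phi$ decays, $\ell\not\equiv0$, and we set $y=1/\ell$. Applying $s\hat\phi$ to an eigenvector of $M$ shows that $y/(y+\lambda)$ extends holomorphically to $\mathbb H$ and vanishes at $0$. Therefore $y$ extends meromorphically, vanishes at $0$, omits $-\lambda$ and satisfies (5). Finally, $\hat\phi(0)=y'(0)M^{-1}$. Applying (1) and (4) at a pinned node gives $y'(0)\ge1/\beta$. ■

Lemma 1 requires three omitted values that are not too close together. These come from the integrality of $M$, through the classical discriminant argument of Schur and Fekete.

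Assume $\lambda_1\le1/8$. Since $\operatorname{tr}M\ge N$, some eigenvalue has modulus at least $1$. Among the eigenvalues of modulus at least $2\lambda_1$, let $\nu$ be one of least modulus, and put
$$\kappa=|\nu|/\lambda_1,\qquad 2\le\kappa\le2\Delta/\lambda_1 .\tag{6}$$

**Lemma 4.** There is an eigenvalue $\mu\notin\{\lambda_1,\nu\}$ of $M$ with
$$\kappa^{-4}\le\frac{|\nu-\mu|}{|\lambda_1-\mu|}\le\kappa^4 .$$

**Proof of Lemma 4.** If some eigenvalue $\mu$ has $|\mu|\ge2|\nu|$, the ratio lies in $[2/5,2]$. Otherwise the spectrum has diameter at most $4|\nu|\le\kappa/2$.

There are at least three distinct eigenvalues. Indeed, $\lambda_1$ is a simple eigenvalue of an irreducible diagonal block of the Frobenius normal form of $M$. It is an algebraic integer but not an integer, so it has a distinct conjugate, which is also a simple eigenvalue of that block. If the block had no third eigenvalue, it would be $\left[\begin{smallmatrix}a&-1\\-1&a'\end{smallmatrix}\right]$ with positive integers satisfying $aa'\ge2$. This would force $\lambda_1\ge(3-\sqrt5)/2>1/8$.

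The distinct eigenvalues are the roots of a monic integer polynomial with nonzero discriminant. The product of their mutual distances is thus at least $1$. Every pair belongs to equally many triples, so in some triple the product of the three distances is at least $1$. Each of these distances is at least $4/\kappa^2$. One member $\mu$ of the triple is therefore at distance at least $2/\kappa^2$ from both $\lambda_1$ and $\nu$. Both distances are also at most $\kappa/2$, which proves the claim. ■

The next lemma, of Phragmén–Lindelöf type, produces the second logarithm.

**Lemma 5.** For each $c\ge1$ there is a constant $C$ with the following property. Let $f$ be holomorphic on $|z|\le R$, where $R\ge3$, with $|f|\le\Lambda$, $f(0)=0$, $f(1)=1$ and $f(2)>0$. If $\operatorname{Re}f(z)\le c+\log|z|$ whenever $\operatorname{Re}z\ge1$, then $R\le C\log(2+\Lambda)$.

**Proof of Lemma 5.** Suppose there is a sequence of such functions with $R/\log(2+\Lambda)\to\infty$.

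Let $\operatorname{Re}z\ge2$ and $r=|z|\le R/4$. In the region $\{\operatorname{Re}\zeta>1,\ |\zeta|<4r\}$, the function $v=c+\log(4r)-f$ has positive real part. Hence $|v'/v|$ is at most $2$ divided by the distance to the boundary. Along the polygon $2\to r+1\to r+1+\mathrm i\operatorname{Im}z\to z$, that distance is $\operatorname{Re}\zeta-1$. Integration gives $|v(z)|\le e^2r^4v(2)$, and $0<v(2)\le c+\log(4r)$. Thus
$$|f(z)|\le c'|z|^5\qquad(\operatorname{Re}z\ge2,\ |z|\le R/4),$$
where $c'\ge1$ depends only on $c$.

Now consider $f(z)/(z-3)^5$ on the half-disc $\{\operatorname{Re}z<2,\ |z-2|<R/8\}$. For $R\ge16$, it is bounded by $32c'$ on the diameter and by $\Lambda$ on the arc. The harmonic measure of the arc at $z$ is at most $\frac4\pi\arctan(8|z-2|/R)\le11|z-2|/R$. By the two-constants theorem,
$$|f(z)|\le32c'|z-3|^5(2+\Lambda)^{11|z-2|/R}$$
on the half-disc.

A subsequence therefore converges locally uniformly to an entire function of polynomial growth, that is, to a polynomial. Its real part is at most $c+\log|z|$ on $\operatorname{Re}z\ge1$. This excludes degree two or more, because the leading term would have positive real part along some ray in that half-plane. The values at $0$ and $1$ leave only the polynomial $z$, which also violates the bound. ■

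**Theorem 1.** Let $\lambda_1\le1/8$, let $\kappa$ be given by (6), and let a protocol (3) have margin $\varepsilon$. Then:

1. On every digraph, $\varepsilon\le10\beta\lambda_1(1+\log\kappa)$.
2. One also has $\varepsilon\le C\beta\lambda_1\log\log(8\kappa)$. The constant $C$ is absolute for undirected graphs, and depends only on $\Delta$ for digraphs.

**Proof of Theorem 1.** By Lemmas 3 and 4, the function
$$F=\frac{(y+\lambda_1)(\nu-\mu)}{(y+\nu)(\lambda_1-\mu)}$$
is holomorphic on $\mathbb H$, omits $0$ and $1$, and satisfies $\big|\log|F(0)|\big|\le5\log\kappa$. Put $h=\log(F/F(0))$ with $h(0)=0$, and let $\Lambda=5(1+\log\kappa)$. Transferring Lemma 1 to the half-plane gives
$$|h'(s)|\le\frac{|h(s)|+\Lambda}{\operatorname{Re}s+\varepsilon}.\tag{7}$$
Since $|h'(0)|=y'(0)\,|\lambda_1^{-1}-\nu^{-1}|\ge1/(2\beta\lambda_1)$, part 1 follows.

Part 1 implies part 2 when $\kappa<100$, so assume $\kappa\ge100$. Integrating (7) along radii gives $|h(s)|\le\Lambda|s|/(\varepsilon-|s|)$. On the disc $\Omega=\{|s|\le\varepsilon/21\}$, this yields $|h|\le\frac12\log\kappa$. Consequently,
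$$y=\lambda_1\frac{e^h-1}{1-e^h\lambda_1/\nu}\quad\text{satisfies}\quad|y|\le|\nu|/2\ \text{ on }\Omega .$$
Thus
$$g=\log(1+y/\lambda_1)=h+\log(1+y/\nu)$$
is holomorphic on $\Omega$, with $g(0)=0$ and $|g|\le\log\kappa$. It is real on the real axis.

Let $s_1=8\beta\lambda_1\le\beta$ and $R=\varepsilon/(21s_1)$. We may assume $R\ge3$, since otherwise part 2 already holds. Fix a pinned node $j$ and put $\Psi(y)=y\,[(yI+M)^{-1}]_{jj}$. For real $s>0$ in $\Omega$, we have $y(s)>-\lambda_1$ and $\Psi(y(s))=s\hat\phi_{jj}(s)>0$. Hence $y(s)>0$. Writing $y_1=y(s_1)$ and $\psi_1=\Psi(y_1)$, we obtain from (1) and (4)
$$y_1\ge\psi_1\ge4\lambda_1 .\tag{8}$$

We claim that
$$|y(s)|\le C_1\,y_1|s|/s_1\qquad(s\in\Omega,\ \operatorname{Re}s\ge s_1),\tag{9}$$
with $C_1=3\Delta$ in general and $C_1=6$ for undirected graphs. For such $s$, non-negativity of $\phi$ gives $|\hat\phi_{ij}(s)|\le\hat\phi_{ij}(s_1)$.

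In the general case, (1) and (5) give $\hat\phi_{ij}(s_1)\le y_1/s_1$ for all $i$. The $(j,j)$ entry of $(yI+M)s\hat\phi=yI$ then yields
$$|y|\le(|y|+2\Delta)\,y_1|s|/s_1 .$$
Since $|y|\le|\nu|/2\le\Delta$, this proves (9).

In the undirected case, the spectral theorem and (1) give
$$\Psi(y)=\sum_k\pi_k\frac{y}{y+\lambda_k},\qquad\pi_k\ge0,\qquad\sum_k\frac{\pi_k}{\lambda_k}\le1 .$$
The eigenvalues below $2\lambda_1$ have total weight at most $2\lambda_1$, and all others are at least $\nu$. Put $G=\sum_{\lambda_k\ge\nu}\pi_k/\lambda_k$. Then $\psi_1\le2\lambda_1+Gy_1$, so (8) gives $\psi_1\le2Gy_1$.

If $|y(s)|<4\lambda_1$, then (9) follows from (8). Otherwise we use $\operatorname{Re}\,(1+u)^{-1}\ge2/3$ for $|u|\le1/2$ to obtain
$$\tfrac23G|y(s)|-4\lambda_1\le|\Psi(y(s))|\le\psi_1|s|/s_1 .$$
Hence $\frac23G|y(s)|\le2\psi_1|s|/s_1\le4Gy_1|s|/s_1$, which is (9).

By (8), $g(s_1)\ge\log5>1$. By (9),
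$$\operatorname{Re}g(s)\le g(s_1)+\log(C_1|s|/s_1)\qquad(s\in\Omega,\ \operatorname{Re}s\ge s_1).$$
The function $f(z)=g(s_1z)/g(s_1)$ therefore satisfies Lemma 5 with $c=1+\log C_1$ and $|f|\le\log\kappa$. We conclude that $R\le C\log(2+\log\kappa)$, which proves part 2. ■

### *2.2. A protocol that attains the limit*

We now show that the double logarithm cannot be removed. The proposed protocol is
$$u_i(t)+\int_0^t\vartheta e^{\alpha\tau}\chi(\vartheta\tau)\,u_i(t-\tau)\,d\tau=\frac{\underline\beta}{2\Delta}\,w^Tz_i(t),\qquad\vartheta=\frac{\underline\beta\lambda_1}{2\Delta}.\tag{10}$$
The kernel $\chi$ is bounded, so (10) can be solved for $u_i$ in the form (3).

The design gives the slowest network mode a prescribed decay profile $S$ with a very thin tail. The correction $\chi$ that produces this profile also acts on the other modes. It must be dominated by $S$, or those modes could make a state negative. Lemma 2 supplies this domination.

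**Lemma 6.** There is an absolute constant $C_0\ge1$ with the following property. For every sufficiently large $R$, there are a probability density $p$ on $[0,\infty)$, with tail $S(\theta)=\int_\theta^\infty p$, and a function $\chi$ of bounded variation, vanishing on $[0,1)$, such that:

1. $1/\hat p(\sigma)=1+\sigma+\sigma\hat\chi(\sigma)$ for $\operatorname{Re}\sigma>0$, and $|\chi|\le C_0S$.
2. $S(1)=e^{-1}$, $S(\theta)=O(e^{-R\theta/2})$, and $p\le2e^RS$.
3. With $W(u)=\exp\min\{2e^Ru,\ R(u+1)\}$,
$$S(\theta-u)\le W(u)S(\theta)\quad(0\le u\le\theta),\qquad\int W\,|d\chi|\le\exp(2e^{2R}).$$

**Proof of Lemma 6.** Put $p_0(\theta)=e^{-\theta}\rho(\theta)$ and $S_0(\theta)=\int_\theta^\infty p_0$, with densities extended by zero to negative arguments. Let $\upsilon$ be the uniform probability measure on $[1,2]$, and let $U=\hat\upsilon$. Define
$$r=e^{-R},\qquad c=\log\frac{1-r}{\hat\rho(1)},\qquad Q(z)=\frac{e^{cz}}{1-rz}=\sum_{n\ge0}Q_nz^n,\qquad\frac1{Q(z)}=\sum_{n\ge0}P_nz^n .$$
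Since $1-e^{-1}<\hat\rho(1)<1$, we have $c>0$ and $c+r<1$ for large $R$. From $Q_{n+1}=rQ_n+c^{n+1}/(n+1)!$ and $1/Q(z)=(1-rz)e^{-cz}$, it follows that
$$rQ_n\le Q_{n+1}\le Q_n,\qquad|P_n|\le\min\{Q_n,1/n!\}.\tag{11}$$
Set
$$p=p_0*\sum_{n\ge0}Q_n\upsilon^{*n}.\tag{12}$$
Then $\hat p=\hat p_0\,Q(U)$, and $\hat p(0)=1$ by the choice of $c$.

By Lemma 2, $1/\hat p_0=1+\sigma+\hat\zeta$, where $\zeta=e^{-\theta}d\omega(\theta)$ is supported in $[1,\infty)$ and satisfies $|\zeta|\le\delta_1+p_0$. Also, $(1+\sigma)U$ is the transform of $\upsilon+\delta_1-\delta_2$. Therefore $1/\hat p-1-\sigma$ is the transform of
$$\eta=(\upsilon+\delta_1-\delta_2)*\sum_{n\ge0}P_{n+1}\upsilon^{*n}+\zeta*\sum_{n\ge0}P_n\upsilon^{*n}.\tag{13}$$
This measure is supported in $[1,\infty)$. It has total mass zero because $\hat p(0)=1$. Define $\chi(\theta)=\eta([0,\theta])=-\eta((\theta,\infty))$, which gives the identity in part 1. By (11),
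$$|\eta|\le\eta_0*\sum_{n\ge0}\min\{Q_n,1/n!\}\,\upsilon^{*n},\qquad\eta_0=\upsilon+2\delta_1+\delta_2+p_0 .\tag{14}$$
For every real $\theta$, we have $\eta_0((\theta,\infty))\le C_0S_0(\theta)$ with $C_0=1+4/S_0(2)$. Comparing (14) with (12) gives $|\chi|\le C_0S$.

On $[0,1)$ we have $p=e^{-\theta}$, so $S(1)=e^{-1}$. Since $U(-R/2)<1/r$, the integral $\int e^{R\theta/2}p$ is finite, which gives the decay of $S$.

The first inequality in (11) and the support of $\upsilon$ imply $S(\theta)\ge rS(\theta-1)$. Monotonicity of $p_0$ and $S_0(0)>1/2$ imply $p_0(\theta)\le2S_0(\theta-1)$ for all real $\theta$. Hence
$$p(\theta)\le2S(\theta-1)\le2e^RS(\theta).$$
Integrating this bound gives $S(\theta-u)\le e^{2e^Ru}S(\theta)$. Iterating $S(\theta-1)\le e^RS(\theta)$ gives $S(\theta-u)\le e^{R(u+1)}S(\theta)$.

Finally, (14) and $\rho(u)\le1/\lfloor u\rfloor!$ give
$$\int W\,d|\eta|\le e^R\big(4e^{2R}+e^R\exp(e^R)\big)\exp(e^{2R})\le\exp(2e^{2R})$$
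for large $R$. ■

**Theorem 2.** Suppose all off-diagonal entries of $A$ are positive, and put $\gamma=128C_0$. Fix $\Delta_0$, and let $N$ be sufficiently large in terms of $A$, $b$ and $\Delta_0$. Consider any undirected graph on $N$ nodes with one pinned node, with $\Delta\le\Delta_0$, and with second smallest Laplacian eigenvalue at least $\gamma$. Then protocol (10), with $R=\frac13\log\log N$, has margin
$$\frac{\underline\beta}{16\Delta}\cdot\frac{\log\log N}{N}.$$

**Proof of Theorem 2.** Let node 1 be pinned, let $q>0$ be the unit eigenvector of $M$ for $\lambda_1$, and put $\varsigma=\mathbf 1^Tq\le\sqrt N$. All other eigenvalues of $M$ lie in $[\gamma,\Gamma]$, where $\Gamma=2\Delta$. Since $\mathbf 1=M^{-1}e_1$, we have $\|\mathbf 1-\varsigma q\|\le1/\gamma\le1/4$. Together with $\lambda_1\varsigma=q_1$ and the Rayleigh quotient of $\mathbf 1$, this gives
$$\frac34\le\varsigma q_i\le\frac54,\qquad q_iq_j\ge\frac1{2N},\qquad\frac3{4N}\le\lambda_1\le\frac1N .\tag{15}$$

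Put $\xi_i=w^Tx_i$ and $\xi=(\xi_1,\dots,\xi_N)^T$. The leader's value $\xi_0$ is constant. Rescale time by the factor $\underline\beta/\Gamma$. In the new time, (10) becomes
$$\dot\xi+k*\dot\xi=-M(\xi-\xi_0\mathbf 1),\qquad k(t)=\lambda_1\chi(\lambda_1t).$$
Thus $\xi=\phi\,\xi(0)+(\mathbf 1-\phi\mathbf 1)\xi_0$, where $\phi$ acts on the eigenspace of $\lambda$ through
$$\hat\phi_\lambda=\frac{1+\hat k}{s+s\hat k+\lambda}.$$
We show that the matrix $Y=\dot\phi+\Gamma\phi$ satisfies
$$Y(t)\ge0,\qquad Y(t)\mathbf 1\le\Gamma\mathbf 1\qquad(t\ge0).\tag{16}$$
For $t<1/\lambda_1$ the kernel $k$ vanishes, so $Y=(\Gamma I-M)e^{-Mt}$ and (16) holds. To treat later times we estimate the modes separately. Below, $S$ stands for $S(\lambda_1t)$, and $N$ is so large that $2e^R\lambda_1\le1$.

For the slowest mode, Lemma 6 gives $\hat\phi_{\lambda_1}=(1-\hat p(s/\lambda_1))/s$, so $\phi_{\lambda_1}=S$. Hence
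$$\Gamma S/2\le Y_{\lambda_1}=\Gamma S-\lambda_1p(\lambda_1t)\le\Gamma S .\tag{17}$$

For $\lambda\in[\gamma,\Gamma]$, direct calculation gives
$$\hat Y_\lambda=\frac{\Gamma-\lambda}{s+\lambda}+\hat k\cdot\frac\lambda{s+\lambda}\cdot\frac{s+\Gamma}{s+\lambda}\cdot\sum_{n\ge0}\Big(\frac{-s\hat k}{s+\lambda}\Big)^n .\tag{18}$$
Give measures on $[0,\infty)$ the norm $\|\mathfrak m\|_W=\int W(\lambda_1t)\,|\mathfrak m|(dt)$. It is submultiplicative under convolution, because $\log W$ is concave and vanishes at zero. By part 3 of Lemma 6, the bound $|f|\le S$ implies $|\mathfrak m*f|\le\|\mathfrak m\|_WS$. Moreover,
$$\|e^{-\lambda t}dt\|_W\le\frac2\lambda,\qquad\|dk\|_W\le\frac{\exp\big(2(\log N)^{2/3}\big)}N\le1 .$$
The three factors following $\hat k$ in (18) are therefore transforms of measures with norms at most $2$, $2\Gamma/\gamma$ and $2$. Since $|k|\le C_0S/N$, we obtain
$$|Y_\lambda(t)|\le\Gamma e^{-\gamma t}+\frac{8C_0\Gamma S}{\gamma N}=\Gamma e^{-\gamma t}+\frac{\Gamma S}{16N}.$$
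Lemma 6 also gives $S\ge e^{-t}$. For $t\ge1/\lambda_1\ge N$, it follows that $|Y_\lambda|\le\Gamma S/(8N)$.

At these times $Y=Y_{\lambda_1}qq^T+Y^\perp$, where $Y^\perp$ has spectral norm at most $\Gamma S/(8N)$, and $S\le e^{-1}$. By (15) and (17),
$$Y_{ij}\ge\frac{\Gamma S}{4N}-\frac{\Gamma S}{8N}>0,\qquad(Y\mathbf 1)_i\le\Big(\frac54+\frac18\Big)\Gamma S<\Gamma .$$
This proves (16).

For non-negative initial states, (16) yields
$$\dot\xi+\Gamma\xi=Y\xi(0)+(\Gamma\mathbf 1-Y\mathbf 1)\xi_0\ge0 .$$
In the original time this reads $u_i+\underline\beta\xi_i\ge0$. Now
$$\dot x_i=(A-\underline\beta bw^T)x_i+b(u_i+\underline\beta\xi_i),$$
and $A-\underline\beta bw^T$ is Metzler by the definition of $\underline\beta$. Hence $x_i(t)\ge0$.

The same estimates show that $Y=O(S)$. In the original time, $\xi_i-\xi_0$ and $u_i$ are therefore $O(e^{-\vartheta Rt/2})$. The component of $x_i-x_0$ in $\ker w^T$, taken along the right Perron vector, obeys a linear equation driven by $u_i$. Its matrix is the restriction of $A$ to $\ker w^T$, which is Hurwitz and independent of $N$. Since $\vartheta R\to0$, this component is also $O(e^{-\vartheta Rt/2})$ for large $N$. Finally, (15) gives
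$$\frac{\vartheta R}2\ge\frac{\underline\beta\log\log N}{16\Delta N}.\qquad■$$

**Algorithm 1.** For agents and a graph satisfying Theorem 2, the protocol is obtained as follows.

*Step 1*: Compute $\alpha$, $w$, $\underline\beta$, $\Delta$ and $\lambda_1$.

*Step 2*: Set $R=\frac13\log\log N$, and compute $r$, $c$ and the coefficients $P_n$ from the proof of Lemma 6.

*Step 3*: Form $\eta$ by (13), put $\chi(\theta)=\eta([0,\theta])$, and run (10) at every agent.

The two theorems answer the question of the introduction.

**Corollary 1.** Let $A=A_0+\alpha I$, where $A_0$ has positive off-diagonal entries and Perron eigenvalue zero, and let one node be pinned. Let $\mathcal C$ be either the class of connected undirected graphs, or the class of strongly connected balanced digraphs whose in-degrees are at most a fixed, sufficiently large number. With constants depending only on $A_0$, $b$ and $\mathcal C$:

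1. The supremum of the margins over all $N$-node graphs in $\mathcal C$ and all protocols is $\Theta(\log\log N/N)$. Over static protocols it is $\Theta(1/N)$.
2. As $\alpha\downarrow0$, the largest size of a graph in $\mathcal C$ that admits non-negative consensus is $\Theta(\alpha^{-1}\log\log\alpha^{-1})$. For static protocols it is $\Theta(\alpha^{-1})$.

**Proof of Corollary 1.** Let $q>0$ satisfy $Mq=\lambda_1q$. Divide row $i$ by $q_i$, sum over $i$, and use balance:
$$N\lambda_1=1+\sum_{i,j}a_{ij}\Big(1-\frac{q_j}{q_i}\Big)\le1-\sum_{i,j}a_{ij}\log\frac{q_j}{q_i}=1 .\tag{19}$$
The function $\lambda\log\log(16N/\lambda)$ increases on $(0,1]$. Thus (6), (19) and Theorem 1 give the upper bound.

For fixed even $n\ge4$ and all large $N$, Friedman's theorem [19] provides simple $n$-regular graphs on $N$ nodes with second adjacency eigenvalue at most $2\sqrt{n-1}+1$. Choose $n$ with $n-2\sqrt{n-1}-1\ge\gamma$. Theorem 2 then gives the lower bound in both classes.

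For static protocols we use the usual Metzler argument, as in [3]. Non-negativity forces $K_0\ge0$ and forces $A_0-\Delta bK_0$ to be Metzler. Hence $K_0\le\beta w^T/\Delta$. The matrix $A_0-\lambda_1bK_0$ is then Metzler and satisfies $w^T(A_0-\lambda_1bK_0)\ge-\beta\lambda_1w^T$. Its eigenvalues are closed-loop eigenvalues, so the margin is at most $\beta\lambda_1\le\beta/N$. On the graphs above, $K_0=\underline\beta w^T/\Delta$ gives a Metzler closed loop with margin $\underline\beta\lambda_1/\Delta$ for large $N$. This is of order $1/N$ by (15).

Part 2 follows from part 1 and the observations after Definition 1. ■

**Remark 1.** The hypothesis that the input enters two states cannot be dropped. If $b=e_l$ and $m\ge2$, the protocol $u_i=c\,(z_i)_l$ preserves non-negativity for every $c>0$. As $c\to\infty$, each closed-loop eigenvalue either has real part tending to $-\infty$ or approaches an eigenvalue of $A$ with row and column $l$ deleted. Irreducibility then gives a positive margin that is independent of the graph.

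## 3. Performance evaluation

We apply the explicit part of Theorem 1 to the linear part of the agents in Example 1 of [8]:
$$A=\begin{bmatrix}-10.18&9.98\\10.3&-9.84\end{bmatrix},\qquad b=\begin{bmatrix}0.7\\0.7\end{bmatrix}.$$
Here $\alpha>0.130$ and $\beta<20.62$. When $\lambda_1\le1/8$, non-negative consensus under any protocol (3) therefore requires
$$0.130<206.2\,\lambda_1(1+\log\kappa).\tag{20}$$
The following conclusions are direct evaluations of (20) and involve no simulation.

**Example 1.** On an undirected path pinned at one end, the eigenvalues of $M$ are $4\sin^2\frac{(2k-1)\pi}{4N+2}$, $k=1,\dots,N$. Thus $\lambda_1\le\pi^2/(2N+1)^2$ and $\kappa\le9$. Condition (20) fails for $N\ge112$. On any strongly connected balanced digraph with one pin, (6) and (19) bound the right side of (20) by $206.2\,(1+\log(2N^2))/N$. Non-negative consensus is therefore impossible on all such graphs with $N\ge40000$.

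**Example 2.** Let node 1 be pinned. Let every node $i>1$ listen to node $i-1$, and let every node $i<N$ listen to node $N$. This digraph is strongly connected, and $\Delta=2$. The positive vector with $q_i=1-2^{-i}$ for $i<N$ and $q_N=1$ satisfies $Mq=2^{1-N}e_N$. The Collatz–Wielandt bound gives $\lambda_1\le2^{1-N}$. For $N\ge16$, the right side of (20) is below $0.081$. Hence sixteen agents on this graph already defeat every protocol (3), whatever its order.

**Remark 2.** The agents in [8] also have a Lipschitz term and a sector-bounded input. A design guaranteed for all such nonlinearities must handle a zero Lipschitz term and a linear input, so Theorem 1 restricts it whenever it has the form (3). The same holds for an observer-based design that admits exact initial estimates and reduces to (3) when started from them.

## 4. Conclusion

For identical irreducible positive agents whose single input enters at least two states, non-negativity limits the rate of every common linear time-invariant controller driven by relative measurements. With one pinned node and positive off-diagonal agent dynamics, the best margin has exact order $\log\log N/N$ on undirected graphs and on balanced digraphs of sufficiently large bounded degree. Static gains achieve only $1/N$. The improvement is asymptotic, with conservative constants, and the controller that attains it has a distributed delay. We have not proved that a finite-order controller attains the same order. Several inputs, agent-dependent controllers and the exchange of controller states are outside the results. It also remains open whether the constant in part 2 of Theorem 1 can be made independent of the degree for all digraphs.
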